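# Short Proofs for Tracing Equilibrium in Dynamic Fisher Markets with Substitute CES Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the supplies, budgets and preferences in a Fisher market drift, its equilibrium moves with them. Cheung, Hoefer and Nakhe bounded how far tatonnement and proportional response dynamics (PRD) lag behind this equilibrium. Their proofs combine static convergence theorems from the literature with several perturbation analyses and two general frameworks.

We give short, self-contained proofs of their main bounds, which concern CES utilities with exponents in $(0,1)$, with equal or better constants. For tatonnement with a small step size, bounded prices and bounded ratios of demand to supply, one estimate covers all three kinds of change. For PRD with positive utility coefficients and fixed budgets, one identity and a convexity argument replace mirror descent and the Bregman framework. Here we keep a lower bound on the initial bids that the original proof also uses, and we show that it cannot be dropped. The same identity gives a different bound, in Kullback–Leibler divergence, that allows changing budgets and arbitrary positive initial bids. Its long-run error is quadratic in the rate of change.

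## 1 Introduction

In a Fisher market, buyers spend fixed sums of money on divisible goods, and prices are in equilibrium when the resulting demand matches the supply. Two local processes are known to find such prices in many markets. In *tatonnement*, each seller moves her price in the direction of her excess demand. In *proportional response dynamics* (PRD), each buyer divides her budget according to the utility that each good gave her in the last round.

Cheung, Hoefer and Nakhe [4] studied both processes in markets that change in every round. They showed that the distance to the current equilibrium is at most a geometrically decaying initial error plus a term governed by the size of the changes. Their main result consists of a recovery theorem for Lyapunov systems [4, Theorem 6] and the bounds for tatonnement [4, Propositions 2–4] and PRD [4, Proposition 8]. The recovery theorem just iterates a linear recurrence, and we claim no simplification of that step. The work lies in the market bounds, and these are the proofs that we simplify.

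**Contribution and Outline.** Throughout, buyers have CES utilities with fixed exponents in $(0,1)$. Section 2 gives the model and the recurrence.

Section 3 treats tatonnement with a small step size, given bounds on prices and on the ratios of demand to supply. We use a single observation: a change of prices or preferences reweights a buyer's spending, which is then rescaled to her budget. This gives the static convergence theorem that [4] imports. It also gives the perturbation bounds, without the iterative extremal construction of [4, Lemma 5] and the maximization that follows it. Section 4 records the general recovery theorem.

Section 5 treats PRD with positive utility coefficients. We derive the static inequality from one identity and apply the ordinary recurrence to the KL divergence. The movement of the equilibrium is handled by writing the new equilibrium as a convex combination that contains the old one. This removes four ingredients of the earlier proof:

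- mirror descent and strong Bregman convexity;
- the Bregman version of the recovery theorem;
- the derivative estimate for the KL divergence;
- the limiting argument that bounds equilibrium bids from below.

Two ingredients of [4] remain, and we prove both: a comparison of consecutive equilibria, and an invariant lower bound on the bids. The latter must hold initially, and Appendix A shows that this hypothesis cannot be dropped. In Section 5.2 we avoid both ingredients by measuring the initial error against the final equilibrium. The resulting bound also covers changing budgets, which the PRD analysis in [4] excludes.

We do not revisit the further applications in Appendices B and C of [4], which include tatonnement for complementary CES utilities.

**Related Work.** The decrease of misspending in static markets is due to Cole, Fleischer and Rastogi [6, Theorem 2], who prove it for weak gross substitutes with bounded elasticity. Lemma 3 is the CES case, with a larger range of step sizes. The idea that an update should not overshoot is theirs. Lemma 4 is the inequality derived in [4, Section 3.2]. It is also the sharp comparison of total variation with Hilbert's projective metric, as given by Cohen and Fausti [5, Section 5], and another short proof appears in [10, Lemma SC.2].

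Zhang [11] proved linear convergence of PRD for substitute CES utilities. Birnbaum, Devanur and Xiao [1] interpreted PRD for linear utilities as mirror descent. Cheung, Cole and Tao extended this view to CES utilities [2] and later studied static gross substitutes markets [3]. Lemma 6 is a form of the one-step inequality of [2]. We prove it in the manner of Csiszár and Tusnády's analysis of alternating minimization [8].

Among later work on dynamic markets, Cole and Tao [7] use perturbation bounds from [4] for tatonnement in large markets. The device in Section 5.2, which regards past updates as inexact updates for the present problem, is used in Euclidean optimization by Cutler, Drusvyatskiy and Harchaoui [9].

## 2 Preliminaries

**Fisher Markets.** A market $\mathcal M$ has $m$ buyers with budgets $b_i>0$ and $n$ goods with supplies $w_j>0$. We write $B=\sum_i b_i$.

**CES Utility Functions.** Buyer $i$ has utility $(\sum_j a_{ij}x_{ij}^{\rho_i})^{1/\rho_i}$, where $0<\rho_i<1$ and her coefficients $a_{ij}\ge0$ are not all zero. Put
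$$\rho=\max_i\rho_i,\qquad r_i=\frac{\rho_i}{1-\rho_i},\qquad r=\max_i r_i,$$
so that $1+r=1/(1-\rho)$. At positive prices $\mathbf p$, her optimal spending on good $j$ is
$$s_{ij}=b_i\cdot\frac{a_{ij}^{1+r_i}\,p_j^{-r_i}}{\sum_k a_{ik}^{1+r_i}\,p_k^{-r_i}}.\tag{1}$$
The total spending on good $j$ is $s_j=\sum_i s_{ij}$, its demand is $x_j=s_j/p_j$, and its excess demand is $z_j=x_j-w_j$. Positive prices form an *equilibrium* if all $z_j$ vanish.

**Dynamic Markets.** Consider markets $\mathcal M^0,\dots,\mathcal M^T$ with the same buyers, goods and exponents. The prices or bids of round $t$ are computed from those of round $t-1$, using $\mathcal M^{t-1}$. We will reduce both processes to the following statement, which is proved in Section 4.

**Proposition 1.** *Let $0<\delta\le1$, let $\Delta^1,\dots,\Delta^T\ge0$, and put $\Delta=\max_t\Delta^t$. Suppose $\phi^t\le(1-\delta)\phi^{t-1}+\Delta^t$ for $t=1,\dots,T$. Then for every $0\le t\le T$,*
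$$\begin{aligned}\phi^T&\le(1-\delta)^T\phi^0+\sum_{\tau=1}^T(1-\delta)^{T-\tau}\Delta^\tau\\&\le(1-\delta)^T\phi^0+\sum_{\tau=t+1}^T(1-\delta)^{T-\tau}\Delta^\tau+\frac{(1-\delta)^{T-t}}{\delta}\,\Delta.\end{aligned}\tag{2}$$

## 3 Tatonnement and Misspending

Tatonnement with step size $0<\lambda<1$ starts from positive prices and uses the update
$$p_j^+=p_j\,\bigl(1+\lambda\min\{z_j/w_j,\,1\}\bigr).$$
Its error is measured by the *misspending*
$$\Phi(\mathcal M,\mathbf p)=\sum_j p_j|z_j|=\sum_j|s_j-p_jw_j|.$$
Supplies, budgets and coefficients may all change in the same round. Let $\gamma^t\ge1$ be such that each $a_{ij}^{1+r_i}$ changes by a factor in $[1/\gamma^t,\gamma^t]$ between rounds $t-1$ and $t$.

**Theorem 2.** *Let $0<\lambda\le2^{1-\rho}-1$. Suppose that $p_j^t\le P$ and $z_j^t\le Dw_j^t$ for all $j$ and $t\le T$, where $D\ge1$. Then $\phi^t=\Phi(\mathcal M^t,\mathbf p^t)$ satisfies (2) with $\delta=\lambda/D$ and*
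$$\Delta^t=P\,\|\mathbf w^t-\mathbf w^{t-1}\|_1+\|\mathbf b^t-\mathbf b^{t-1}\|_1+\|\mathbf b^{t-1}\|_1\cdot\frac{2(\gamma^t-1)}{\gamma^t+1}.$$
*Given the price bound $P$, the conclusion also holds for any other $\lambda\in(0,1)$ and $\delta\in(0,1]$ such that $\Phi(\mathcal M^{t-1},\mathbf p^t)\le(1-\delta)\phi^{t-1}$ in every round.*

Allowing only one kind of change gives Propositions 2, 3 and 4 of [4], respectively. We first bound the effect of a price update and then that of a market change.

### 3.1 Price Improvement

**Lemma 3.** *If $0<\lambda\le2^{1-\rho}-1$, then*
$$\Phi(\mathcal M,\mathbf p^+)\le\Phi(\mathcal M,\mathbf p)-\lambda\sum_jp_j\min\{|z_j|,w_j\}.$$

*Proof.* Let $y_j=x_j/w_j$ and $\pi_j=p_j^+/p_j$. The convex function $f(u)=(1+\lambda u)^{1+r}-(1+u)$ has $f(0)=0$ and $f(1)\le0$. Hence $f\le0$ on $[0,1]$ and $f\ge0$ on $[-1,0]$. Taking $u=\min\{y_j-1,1\}$ shows that $\pi_j^{1+r}$ lies between $1$ and $y_j$.

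Define the reweighted spending $\hat s_{ij}=s_{ij}\pi_j^{-r_i}$. The sum $\hat s_j=\sum_i\hat s_{ij}$ lies between $s_j$ and $s_j\pi_j^{-r}$, and $s_j=y_jp_jw_j$. Therefore the sequence
$$s_j,\quad\hat s_j,\quad p_j^+w_j,\quad p_jw_j\tag{3}$$
is non-increasing if $y_j\ge1$ and non-decreasing otherwise.

By (1), buyer $i$'s new spending $(s^+_{ij})_j$ is the multiple of $(\hat s_{ij})_j$ that sums to $b_i$. Thus
$$\sum_j|s^+_{ij}-\hat s_{ij}|=\Bigl|b_i-\sum_j\hat s_{ij}\Bigr|\le\sum_j|s_{ij}-\hat s_{ij}|.$$
For fixed $j$, the differences $s_{ij}-\hat s_{ij}$ are all non-negative or all non-positive. Summing over $i$ therefore gives $\sum_j|s_j^+-\hat s_j|\le\sum_j|s_j-\hat s_j|$. By the triangle inequality and the monotonicity of (3),
$$\Phi(\mathcal M,\mathbf p^+)\le\sum_j\bigl(|s_j-\hat s_j|+|\hat s_j-p_j^+w_j|\bigr)=\Phi(\mathcal M,\mathbf p)-\sum_jw_j|p_j^+-p_j|.$$
Finally, $w_j|p_j^+-p_j|=\lambda p_j\min\{|z_j|,w_j\}$ because $z_j\ge-w_j$. ∎

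### 3.2 Dynamic Supplies, Budgets and Utilities

**Lemma 4.** *Let $\sigma$ be a probability vector, and let $\sigma'_j=\sigma_j\beta_j/\sum_k\sigma_k\beta_k$ with all $\beta_j\in[1/\gamma,\gamma]$. Then $\|\sigma'-\sigma\|_1\le2(\gamma-1)/(\gamma+1)$.*

*Proof.* Let $v$ and $v'$ be the masses that $\sigma$ and $\sigma'$ give to $\{j:\sigma'_j>\sigma_j\}$. Put $X=\sqrt{v'(1-v)}$ and $Y=\sqrt{v(1-v')}$. Reweighting multiplies the odds of a set by at most $\gamma^2$, so $X\le\gamma Y$. The AM–GM inequality gives $X+Y\le1$. Hence
$$\tfrac12\|\sigma'-\sigma\|_1=v'-v=(X-Y)(X+Y)\le\frac{\gamma-1}{\gamma+1}(X+Y)^2\le\frac{\gamma-1}{\gamma+1}.\qquad∎$$

*Proof of Theorem 2.* Since $\min\{|z_j|,w_j\}\ge|z_j|/D$, Lemma 3 gives $\Phi(\mathcal M^{t-1},\mathbf p^t)\le(1-\delta)\phi^{t-1}$. This is the only use of the hypotheses on $\lambda$ and $D$.

Now fix the prices $\mathbf p^t$ and pass from $\mathcal M^{t-1}$ to $\mathcal M^t$, changing first the coefficients and then the budgets. By (1) and Lemma 4, buyer $i$'s spending vector moves in $\ell_1$-norm by at most
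$$b_i^{t-1}\cdot\frac{2(\gamma^t-1)}{\gamma^t+1}+|b_i^t-b_i^{t-1}|.$$
The vector $(p_j^tw_j)_j$ moves by at most $P\|\mathbf w^t-\mathbf w^{t-1}\|_1$. So $\Phi$ grows by at most $\Delta^t$, and Proposition 1 applies. ∎

**Remark.** The rate is written $\delta(\lambda)$ in [4], but it must also depend on a demand bound, as it does in [6]. Indeed, with one good and $B=w_1=1$, a step from $p\le1/2$ changes the misspending from $1-p$ to $1-(1+\lambda)p$. The ratio of these values tends to $1$ as $p\to0$.

In a slowly changing market, $D$ is controlled by the initial state. By (1), the ratio $y_j^+$ of demand to supply after a price update satisfies
$$(1+\lambda)\,y_j^+\le y_j\bigl((1+\lambda)/\pi_j\bigr)^{1+r}.$$
For $\lambda\le 2^{1-\rho}-1$, the right side equals $y_j$ if $y_j\ge2$ and is at most $4$ otherwise. Suppose that no market change multiplies any $y_j$, at fixed prices, by more than $1+\lambda$. Then $D=\max\{4,\max_jy_j^0\}-1$ works in all rounds.

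## 4 Lyapunov Systems with Changing Parameters

The general theorem of [4] concerns maps $F_{\mathbf s}:\mathbb R^n\to\mathbb R^n$ and Lyapunov functions $G_{\mathbf s}\ge0$, indexed by a system parameter $\mathbf s$. We include it for completeness.

**Theorem 5.** *Let $0<\delta\le1$, and suppose that $G_{\mathbf s}(F_{\mathbf s}(\mathbf p))\le(1-\delta)G_{\mathbf s}(\mathbf p)$ for all $\mathbf s,\mathbf p$. Suppose that $G_{\mathbf s^t}\le G_{\mathbf s^{t-1}}+\Delta^t$ and $\mathbf p^t=F_{\mathbf s^{t-1}}(\mathbf p^{t-1})$ for $t=1,\dots,T$. Then $\phi^t=G_{\mathbf s^t}(\mathbf p^t)$ satisfies (2).*

*Proof of Proposition 1 and Theorem 5.* In the theorem, $\phi^t\le G_{\mathbf s^{t-1}}(\mathbf p^t)+\Delta^t\le(1-\delta)\phi^{t-1}+\Delta^t$. Also $\Delta^t\ge0$, since every $G_{\mathbf s}$ has infimum zero. So it suffices to prove the proposition. The first inequality in (2) follows by induction on $T$. For the second, the terms with $\tau\le t$ sum to at most $(1-\delta)^{T-t}\Delta\sum_{k\ge0}(1-\delta)^k$. ∎

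## 5 Proportional Response Dynamics

In this section all $a_{ij}$ are positive, as the bound of [4] requires in order to be finite. We take unit supplies. As noted in [4], a supply $w_j$ can be absorbed by replacing $a_{ij}$ with $a_{ij}w_j^{\rho_i}$, so changing supplies are a special case of changing coefficients.

A positive matrix $Q$ of bids determines prices $p_j(Q)=\sum_iQ_{ij}$ and allocations $x_{ij}(Q)=Q_{ij}/p_j(Q)$. The PRD update is
$$Q^+_{ij}=\theta_i\,a_{ij}\,x_{ij}(Q)^{\rho_i},\qquad\theta_i=\frac{b_i}{\sum_ka_{ik}\,x_{ik}(Q)^{\rho_i}}.\tag{4}$$
For non-negative vectors or matrices with equal totals, let $\mathrm{KL}(v\|v')=\sum v\ln(v/v')$. This quantity is non-negative and convex in $v$. We write $Q_i$ for row $i$ of $Q$.

Let $C$ be the set of non-negative matrices with row sums $b_i$. The potential used in [2, 4] is $G(\mathcal M,W)=g(W)-\min_Cg$, where
$$g(W)=\sum_{ij}\frac{W_{ij}}{\rho_i}\ln\frac{W_{ij}}{a_{ij}\,x_{ij}(W)^{\rho_i}}=\sum_jp_j(W)\ln p_j(W)+\sum_{ij}W_{ij}\Bigl(\frac{\ln W_{ij}}{r_i}-\frac{\ln a_{ij}}{\rho_i}\Bigr).$$
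With $0\ln0=0$, the second form is continuous and strictly convex on $C$. It has slope $-\infty$ from a matrix with a zero entry towards a positive matrix. So $g$ has a unique minimizer $U$, and $U$ is positive.

**Lemma 6.** *For every positive matrix $Q$ with total $B$,*
$$G(\mathcal M,Q^+)+\frac1\rho\,\mathrm{KL}(U\|Q^+)\le\mathrm{KL}(U\|Q).$$

*Proof.* Solve (4) for $a_{ij}$ and substitute into $g$. For every positive $W\in C$ this gives
$$g(W)=c+\sum_i\frac{\mathrm{KL}(W_i\|Q_i^+)}{\rho_i}-H(W),\qquad H(W)=\sum_{ij}W_{ij}\ln\frac{x_{ij}(W)}{x_{ij}(Q)},$$
where $c=\sum_i(b_i/\rho_i)\ln\theta_i$ does not depend on $W$. Good $j$ contributes to $H(W)$ the KL divergence between its two allocations, multiplied by $p_j(W)$. Hence
$$0\le H(W)=\mathrm{KL}(W\|Q)-\mathrm{KL}(\mathbf p(W)\|\mathbf p(Q))\le\mathrm{KL}(W\|Q).$$
Taking $W=Q^+$ gives $g(Q^+)\le c$. Taking $W=U$ gives $g(U)\ge c+\mathrm{KL}(U\|Q^+)/\rho-\mathrm{KL}(U\|Q)$. Subtracting proves the lemma. ∎

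Both terms on the left are non-negative, so
$$\mathrm{KL}(U\|Q^+)\le\rho\,\mathrm{KL}(U\|Q)\qquad\text{and}\qquad G(\mathcal M,Q^+)\le\mathrm{KL}(U\|Q).\tag{5}$$
In particular $U^+=U$. Solving this equation for $U_{ij}$ shows that $U$ is the spending (1) at the prices $\mathbf p(U)$. Thus $U$ is the equilibrium spending. We denote the equilibrium spending of $\mathcal M^t$ by $U^t$ and the bids in round $t$ by $Q^t$.

### 5.1 Dynamic Buyer Utilities and Supplies

Suppose that each $a_{ij}$ changes by a factor in $[e^{-\varepsilon},e^\varepsilon]$ per round. In our notation, the parameters of [4] are
$$\alpha_i=\min_{t,j}\frac{a_{ij}^t}{\sum_ka_{ik}^t},\qquad L_i=\frac{\rho_i\ln(B/b_i)-\ln\alpha_i}{1-\rho_i},\qquad\kappa_i=2\varepsilon(1+r_i)+4\varepsilon r_i(1+r).$$

**Theorem 7.** *Let the budgets be fixed, and let the coefficients be positive and change as above. Suppose that $Q^0\in C$ and $Q^0_{ij}\ge b_ie^{-L_i}$ for all $i,j$. Then for $T\ge1$,*
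$$G(\mathcal M^T,Q^T)\le\rho^{T-1}\,\mathrm{KL}(U^0\|Q^0)+\frac1{1-\rho}\sum_ib_iL_i(1-e^{-\kappa_i})+\sum_i\frac{2b_i\varepsilon}{\rho_i}.$$

The hypothesis on $Q^0$ is not in the statement of [4, Proposition 8], but it is assumed in its proof [4, Appendix A.3]. The uniform bids $Q_{ij}^0=b_i/n$ satisfy it, since $L_i\ge\ln n$.

The theorem follows from a recurrence for $\phi^t=\mathrm{KL}(U^t\|Q^t)$.

**Claim 8.** *Under the hypotheses of Theorem 7, $\phi^{t+1}\le\rho\,\phi^t+\sum_ib_iL_i(1-e^{-\kappa_i})$ for $0\le t<T$.*

*Proof.* The lower bound on the bids persists. Indeed, $Q_{ij}/B\le x_{ij}(Q)\le1$, so (4) gives inductively
$$Q^{t+1}_{ij}\ge b_i\alpha_i\,(b_ie^{-L_i}/B)^{\rho_i}=b_ie^{-L_i}.\tag{6}$$

Next let $\pi_j=p_j(U^{t+1})/p_j(U^t)$. Comparing numerators and denominators in (1) gives
$$e^{-2\varepsilon(1+r_i)}\Bigl(\frac{\pi_{\min}}{\pi_j}\Bigr)^{r_i}\le\frac{U^{t+1}_{ij}}{U^t_{ij}}\le e^{2\varepsilon(1+r_i)}\Bigl(\frac{\pi_{\max}}{\pi_j}\Bigr)^{r_i}.$$
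The ratio $\pi_j$ is a weighted average of the middle term over $i$. Choosing $j$ extremal yields $\pi_{\max}\le e^{2\varepsilon(1+r)}$ and $\pi_{\min}\ge e^{-2\varepsilon(1+r)}$. The left inequality now gives $U_{ij}^{t+1}\ge e^{-\kappa_i}U_{ij}^t$. Consequently there is $W\in C$ with
$$U_i^{t+1}=e^{-\kappa_i}U_i^t+(1-e^{-\kappa_i})W_i\qquad\text{for all }i.$$

By (6) and $W_{ij}\le b_i$, we have $\mathrm{KL}(W_i\|Q_i^{t+1})\le b_iL_i$. Convexity therefore gives
$$\mathrm{KL}(U_i^{t+1}\|Q_i^{t+1})\le\mathrm{KL}(U_i^t\|Q_i^{t+1})+(1-e^{-\kappa_i})\,b_iL_i.$$
Sum over $i$ and apply the first inequality in (5). ∎

*Proof of Theorem 7.* One market change moves $g$ by at most $\sum_ib_i\varepsilon/\rho_i$ at every point of $C$, so it moves $G$ by at most twice that amount. By the second inequality in (5),
$$G(\mathcal M^T,Q^T)\le G(\mathcal M^{T-1},Q^T)+\sum_i\frac{2b_i\varepsilon}{\rho_i}\le\phi^{T-1}+\sum_i\frac{2b_i\varepsilon}{\rho_i}.$$
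Now bound $\phi^{T-1}$ by Claim 8 and Proposition 1 with $\delta=1-\rho$. ∎

**Remark.** The bound in [4, Proposition 8] is
$$G(\mathcal M^T,Q^T)\le q_1\Bigl(\frac{q_1}{q_2}\Bigr)^{T-1}\mathrm{KL}(U^0\|Q^0)+\frac{q_2}{q_2-q_1}\sum_ib_i\Bigl(L_i(e^{\kappa_i}-1)+\frac{2\varepsilon}{\rho_i}\Bigr),\tag{7}$$
where $0<q_1<q_2$ are constants for which $G(\mathcal M,Q^+)\le q_1\mathrm{KL}(U\|Q)-q_2\mathrm{KL}(U\|Q^+)$. Lemma 6 supplies the pair $(1,1/\rho)$. For this pair Theorem 7 implies (7), because $1-e^{-\kappa_i}\le e^{\kappa_i}-1$. For any other valid pair, the two inequalities in (5) hold with the factors $q_1/q_2$ and $\min\{1,q_1\}$ in place of $\rho$ and $1$. The same proof then gives (7) for that pair as well.

### 5.2 Dynamic Budgets and Arbitrary Initial Bids

Claim 8 is needed only because the reference point $U^t$ moves. We can instead compare every round with $U^T$. For a positive matrix $Q$, let $\bar Q$ be its rescaling to total $1$.

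**Theorem 9.** *Let all coefficients and budgets be positive and change by factors in $[e^{-\varepsilon},e^\varepsilon]$ per round. Then for every positive $Q^0$,*
$$\sqrt{\mathrm{KL}(\bar U^T\|\bar Q^T)}\le\rho^{T/2}\sqrt{\mathrm{KL}(\bar U^T\|\bar Q^0)}+\frac{3\varepsilon}{\sqrt2\,(1-\sqrt\rho)^2}.$$

*Proof.* We use two standard inequalities for probability vectors $\mu,\nu$. Pinsker's inequality states that $\|\mu-\nu\|_1\le\sqrt{2\,\mathrm{KL}(\mu\|\nu)}$. Hoeffding's lemma states that $\ln\mathbb E_\nu e^\psi\le\mathbb E_\nu\psi+\eta^2/2$ whenever $|\psi|\le\eta$.

Put $\mu=\bar U^T$ and $d_t=\mathrm{KL}(\mu\|\bar Q^t)$. For $t<T$, let $R$ be the update of $Q^t$ in the final market $\mathcal M^T$. Put $\nu=\bar R$ and $d=\mathrm{KL}(\mu\|\nu)$. Rescaling $Q^t$ does not change the update, so (5) gives $d\le\rho\,d_t$.

Between $\mathcal M^t$ and $\mathcal M^T$, the budget, the coefficient and the denominator in (4) each differ by a factor of at most $e^{(T-t)\varepsilon}$. Thus $Q_{ij}^{t+1}=R_{ij}e^{\psi_{ij}}$ with $|\psi_{ij}|\le\eta:=3(T-t)\varepsilon$, and
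$$d_{t+1}=d+\ln\mathbb E_\nu e^\psi-\mathbb E_\mu\psi\le d+\eta\sqrt{2d}+\frac{\eta^2}2=\Bigl(\sqrt d+\frac\eta{\sqrt2}\Bigr)^2.$$
Hence $\sqrt{d_{t+1}}\le\sqrt\rho\sqrt{d_t}+3(T-t)\varepsilon/\sqrt2$. Iterate, and use $\sum_{k\ge1}k\rho^{(k-1)/2}=(1-\sqrt\rho)^{-2}$. ∎

The initial divergence is at most $\ln(1/\min_{ij}\bar Q^0_{ij})$, independently of $T$. So the long-run divergence is $O(\varepsilon^2)$, with a constant that depends only on $\rho$. By (5), the same holds for $G(\mathcal M^T,Q^{T+1})/\|\mathbf b^T\|_1$.

## References

1. B. Birnbaum, N. R. Devanur and L. Xiao. Distributed algorithms via gradient descent for Fisher markets. In *Proc. EC*, 2011.
2. Y. K. Cheung, R. Cole and Y. Tao. Dynamics of distributed updating in Fisher markets. In *Proc. EC*, 2018. arXiv:1806.04746.
3. Y. K. Cheung, R. Cole and Y. Tao. Proportional response dynamics in gross substitutes markets. arXiv:2506.02852, 2025.
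4. Y. K. Cheung, M. Hoefer and P. Nakhe. Tracing equilibrium in dynamic markets via distributed adaptation. arXiv:1804.08017, 2018.
5. S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.
6. R. Cole, L. Fleischer and A. Rastogi. Discrete price updates yield fast convergence in ongoing markets with finite warehouses. arXiv:1012.2124, 2010.
7. R. Cole and Y. Tao. Balancing the robustness and convergence of tatonnement. arXiv:1908.00844, 2019.
8. I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics & Decisions*, Supplement 1, 1984.
9. J. Cutler, D. Drusvyatskiy and Z. Harchaoui. Stochastic optimization under distributional drift. arXiv:2108.07356, 2021.
10. A. Mihajlovic. SU(2) Yang-Mills: Spectral bounds, vacuum concentration, and criteria for the continuum limit. arXiv:2611.11534, 2026.
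11. L. Zhang. Proportional response dynamics in the Fisher market. *Theoretical Computer Science*, 2011.

## A The Hypothesis on the Initial Bids

We show that both Theorem 7 and the bound (7), with the valid pair $(q_1,q_2)=(1,1/\rho)$, can fail for unrestricted positive $Q^0\in C$.

Take two goods and two buyers with $b_i=1$ and $\rho_i=1/2$. For a large horizon $T$, let
$$a_{11}^t=a_{22}^t=1,\qquad a_{12}^t=a_{21}^t=T^{-(1-t/T)}.$$
Then $\varepsilon=(\ln T)/T$, $\kappa_i=12\varepsilon$ and $L_i=O(\ln T)$. So the perturbation terms in both bounds tend to $0$ as $T\to\infty$.

Start with $Q^0_{12}=Q^0_{21}$. This symmetry persists, and both prices stay equal to $1$. By (4), the quantity $\ell_t=\ln(Q_{12}^t/Q_{11}^t)$ satisfies
$$\ell_{t+1}=\ln a_{12}^t+\ell_t/2\le\ell_t/2.$$
Choose $\ell_0=-2^T$. Then $\ell_T\le-1$, and so
$$G(\mathcal M^T,Q^T)=\sum_{ij}Q^T_{ij}\ln(2Q^T_{ij})>0.2.$$

On the other hand, $U_{12}^0=U_{21}^0\le T^{-2}$ by (1). Therefore
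$$\mathrm{KL}(U^0\|Q^0)\le\sum_{ij}U_{ij}^0\ln\frac1{Q_{ij}^0}\le2+2^{T+1}T^{-2}.$$
The initial term $2^{1-T}\,\mathrm{KL}(U^0\|Q^0)$ thus tends to $0$ as well, and both bounds fail for large $T$.
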